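# Reparametrize and read off the rate: Exact and uniform convergence laws for NNLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a least squares loss in the variable $x^{\odot L}$ solves non-negative least squares (NNLS). Chou et al. (2025) proved this for every depth $L\ge2$, with a loss gap of order $1/t$. We replace their rate by the optimal one, $t^{-L/(L-1)}$. For $L>2$ our bound is explicit, holds at all times, and is independent of the data vector. For $L=2$, uniformity in the data costs a squared logarithm, which cannot be avoided. On every instance without exponential decay we then find the exact leading term of the loss gap. It does not depend on the initialization, and gradient descent with constant step size has the same leading term. Finally, we prove that the accelerated flow converges to the same point as gradient flow, and we determine its optimal rates. In particular, we prove the $t^{-3}$ decay on consistent systems that Chou et al. observed numerically. No rank, uniqueness or strict complementarity assumption is needed.

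## 1 INTRODUCTION

Diagonal linear networks are among the few models for which the implicit bias of gradient descent (GD) is well understood (Woodworth et al., 2020; Chou, Maly and Rauhut, 2023). Their training dynamics preserve signs, and Chou et al. (2025) turned this property into a method for constrained optimization. Given $A\in\mathbb R^{M\times N}\setminus\{0\}$ and $b\in\mathbb R^M$, the task is to find a point of

$$S_+:=\operatorname*{arg\,min}_{z\ge0}\ \ell(z),\qquad \ell(z):=\tfrac12\|Az-b\|^2. \tag{NNLS}$$

One fixes an integer $L\ge2$, substitutes the entrywise power $z=x^{\odot L}$, and follows the unconstrained flow

$$x'=-\nabla\mathcal L(x),\qquad x(0)=x_0>0,\qquad \mathcal L(x):=\tfrac1{2L}\|Ax^{\odot L}-b\|^2. \tag{GF}$$

Theorem 2.1 of Chou et al. (2025) states that $z(t)$ converges to a point $z_\infty\in S_+$ and that the loss gap

$$\Delta(t):=\ell(z(t))-\min_{z\ge0}\ell(z)$$

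is at most $C(A,b,x_0)/t$. They also prove a bound of order $t^{-2}$ for an accelerated flow, and bounds slower than $1/k$ for GD with decaying step sizes.

Faster rates are known in two settings. For $L=2$, the Kurdyka–Łojasiewicz exponents computed by Ouyang (2025) give $\Delta(t)=\mathcal O(t^{-2})$, with an unspecified constant that depends on the instance. For mirror descent with Tsallis potentials, Azizian et al. (2022) give local rates near an isolated solution satisfying a second-order sufficient condition. Neither result provides a bound that is uniform in $b$ or the leading term on a general instance, and neither covers the accelerated flow. Appendix A contains a fuller comparison.

### 1.1 Contribution and Outline

- We prove a non-asymptotic bound for (GF) of order $t^{-L/(L-1)}$ for $L>2$, uniformly in $b$. For $L=2$ the bound is of order $t^{-2}\log^2t$, uniformly for bounded $b$, cf. Theorem 2.1. Both orders are optimal.
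- We classify all instances by their rate and compute the leading constant in each polynomial case, cf. Theorem 2.2.
- We show that acceleration preserves the limit point. If the constraint raises the optimal value, the accelerated rate is exactly $t^{-2}$. Otherwise it is $\mathcal O(t^{-\min\{3,\,2L/(L-1)\}})$, and this exponent is optimal, cf. Theorem 2.4.
- We extend the classification, including its constants, to GD with constant or variable step sizes, cf. Theorem 2.6.

Section 2 states the results, Section 3 gives examples showing that Theorem 2.1 is sharp, and Section 4 concludes. The appendix contains the full proofs of the theorems.

### 1.2 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and the operator norm. Scalar functions and inequalities act entrywise. For an index set $T$, we write $z_T$ for the subvector and $A_T$ for the column submatrix. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if the ratio eventually lies between positive constants. Throughout,

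$$z=x^{\odot L},\qquad q=2-\tfrac2L,\qquad\theta=\tfrac1{L-1}.$$

All $w\in S_+$ have the same image $b_+=Aw$ and the same gradient $\mu=A^\top(b_+-b)$. The optimality conditions read $\mu\ge0$ and $\mu\odot w=0$. We partition the indices into

$$I=\bigcup_{w\in S_+}\operatorname{supp}w,\qquad K=\operatorname{supp}\mu,\qquad J=(I\cup K)^c.$$

Thus $J$ collects the indices at which strict complementarity fails for every solution. Let $P$ be the orthogonal projector onto $(\operatorname{range}A_I)^\perp$. Define

$$\sigma:=\min\{\sigma_{\min}(A_T):\ T\ne\emptyset,\ A_T\text{ has independent columns}\}$$

and, if $J\neq\emptyset$,

$$\gamma:=\min\{\|PA_Ju^{\odot L}\|:\ u\in\mathbb R^J_{\ge0},\ \|u\|=1\}.$$

Lemma B.1 shows that $\gamma>0$.

Put $h(a)=\int_a^1s^{1-L}ds$, and let $\phi$ be continuous on $[0,\infty)$ with $\phi'(s)=-h(s^{1/L})$. Then $\phi''(s)=s^{-q}/L$, so $\phi$ is the Tsallis potential of Chou et al. (2025) up to scaling and affine terms. Its Bregman divergence is

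$$D(w,z)=\frac1L\sum_i\int_{w_i}^{z_i}(s-w_i)s^{-q}\,ds.$$

Finally, let $z_+$ be the element of $S_+$ of least norm, and set

$$R:=\sup\{\|z\|:\ z>0,\ D(z_+,z)\le D(z_+,z_0)\}.$$

For fixed $A$ and $x_0$, this number is bounded on bounded sets of $b$, cf. Appendix B.

## 2 THEORETICAL RESULTS

We treat gradient flow in Section 2.1, the accelerated flow in Section 2.2, and GD in Section 2.3. Section 2.4 specializes the results to sparse recovery.

### 2.1 Optimal rate of gradient flow

Our first result holds at all times.

**Theorem 2.1.** *Let $x$ solve (GF), let $\alpha=\min_i(x_0)_i$, and let $t>0$.*

*(i) If $L>2$ and $\tau=(L-2)\sigma^2t$, then for every $b\in\mathbb R^M$,*
$$\Delta(t)\le\frac{N\sigma^2}{2}\max\Big\{(L-1)\,\tau^{-\frac L{L-1}},\ \alpha^{4-2L}\,\tau^{-2}\Big\}.$$

*(ii) If $L=2$ and $\Lambda=\log\big(3R\max\{\alpha^{-2},\sigma^2t\}\big)$, then*
$$\Delta(t)\le\frac{N(2+\Lambda^2)}{8\sigma^2t^2}.$$

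*Proof sketch.* An exact energy identity bounds $\Delta(t)$ in terms of the time average of the trajectory and an arbitrary solution. We choose the solution nearest to the average. Hoffman's inequality then leaves $N$ scalar maximization problems. The details are in Appendix C. ∎

For a fixed instance, the leading term can be computed.

**Theorem 2.2.** *Let $L\ge2$ and let $x$ solve (GF). Then $\operatorname{supp}z_\infty=I$ and $\|z(t)-z_\infty\|=\mathcal O(\sqrt{\Delta(t)})$. Moreover, the following holds as $t\to\infty$.*

*(a) If $J\ne\emptyset$, then*
$$\Delta(t)\sim\frac{\gamma^2}{2}\big(2(L-1)\gamma^2\,t\big)^{-\frac L{L-1}}.$$

*(b) If $J=\emptyset$, $K\ne\emptyset$ and $L>2$, then*
$$\Delta(t)\sim\big((L-2)\,t\big)^{-\frac L{L-2}}\sum_{i\in K}\mu_i^{-\frac2{L-2}}.$$

*(c) In all other cases, $\Delta(t)=\mathcal O(e^{-ct})$ for some $c>0$.*

*Proof sketch.* In case (a), the tail integral $4\int_t^\infty\Delta$ equals $\|x_J(t)\|^2$ up to lower order terms. The definition of $\gamma$ turns this into a differential inequality with the sharp constant. The reverse estimate comes from testing the mirror equation against a direction that attains $\gamma$. See Appendix D. ∎

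**Remark 2.3.** The initialization selects the limit $z_\infty$, but it does not appear in (a) or (b). For $L=2$, $\gamma$ is the distance from the origin to the convex hull of the columns of $PA_J$, and (a) reads $\Delta(t)\sim1/(8\gamma^2t^2)$.

### 2.2 Optimal rate of the accelerated flow

The accelerated flow of Chou et al. (2025) is

$$\xi'=-\tfrac t2\,\xi^{\odot q}\odot\nabla\ell(z),\qquad z'=\tfrac2t(\xi-z),\qquad\xi(0)=z(0)=z_0>0. \tag{ACC}$$

A solution is understood to be continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$.

**Theorem 2.4.** *Let $L\ge2$ and let $(\xi,z)$ solve (ACC). Then $\xi(t)$ and $z(t)$ both converge to the limit $z_\infty$ of (GF) started from the same $z_0$.*

*(i) If $\mu\ne0$, then $t^2\Delta(t)$ has a finite and strictly positive limit.*

*(ii) If $\mu=0$, in particular if $Az=b$ has a non-negative solution, then*
$$\Delta(t)=\mathcal O\big(t^{-\min\{3,\ 2L/(L-1)\}}\big).$$

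*(iii) Let $\mu=0$. If $J\ne\emptyset$ and $L\ge3$, then $\Delta(t)\asymp t^{-2L/(L-1)}$. If $J=\emptyset$ and $z_0\notin S_+$, then $0<\limsup_{t\to\infty}t^3\Delta(t)<\infty$.*

*Proof sketch.* In dual variables, (ACC) is an inertial system with friction $1/t$. For $\mu=0$ it oscillates within $\operatorname{range}A_I$ and drifts in the orthogonal complement. We construct one Lyapunov function for each motion. The coupling terms cancel in their sum. See Appendix E. ∎

**Remark 2.5.** Acceleration can therefore be harmful in the long run. If $\mu\neq0$, $J=\emptyset$ and $L=2$, then (GF) converges exponentially, whereas (ACC) has a gap of exact order $t^{-2}$.

### 2.3 Optimal rate of gradient descent

We consider plain GD on $\mathcal L$ and the linearized scheme analyzed by Chou et al. (2025):

$$x_{k+1}=x_k-\eta_k\nabla\mathcal L(x_k)\qquad\text{or}\qquad z_{k+1}=z_k-L\eta_k\,z_k^{\odot q}\odot\nabla\ell(z_k). \tag{GD}$$

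**Theorem 2.6.** *For every $L\ge2$ there is $c_L>0$ with the following property. Let $x_0>0$ and suppose that*
$$0<\eta_k\le\frac{c_L}{\|A\|^2R^q+\|A^\top b\|R^{q-1}},\qquad t_k:=\sum_{j<k}\eta_j\to\infty.$$
*Then, for either scheme, $z_k$ stays positive and converges to some $z_\infty\in S_+$. All conclusions of Theorem 2.2 hold with $(z_k,t_k)$ in place of $(z(t),t)$.*

*Proof sketch.* The proof of Theorem 2.2 uses only four properties of the trajectory. Appendix F verifies them for the piecewise constant interpolation of the iterates. ∎

**Remark 2.7.** For $\eta_k\asymp k^{-\nu}$ with $0<\nu<1$, Chou et al. (2025) obtain $\mathcal O(k^{-(1-\nu)})$. When $\nu\le\frac12$, their bound applies only until a prescribed accuracy is reached. Theorem 2.6 gives $\mathcal O(k^{-(1-\nu)L/(L-1)})$ without that restriction, and it includes $\nu=0$.

### 2.4 Consequences for sparse recovery

Suppose that $z_*$ is the only non-negative solution of $Az=b$ and that it has a zero entry. Then $\mu=0$ and $J=(\operatorname{supp}z_*)^c$. Noiseless sparse recovery thus always falls into case (a), the slowest case of Theorem 2.2. For $L\in\{2,3\}$, acceleration improves the rate to $\mathcal O(t^{-3})$.

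Since (ACC) and (GF) have the same limit on every instance, any $\ell_1$-bias or recovery guarantee for the limit of (GF) also holds for (ACC).

## 3 EXAMPLES

### 3.1 Dependence on time and initialization

Both terms in Theorem 2.1(i) are needed.

**Proposition 3.1.** *Let $L>2$, $M=N=1$, $A=1$ and $x_0=\alpha$. There is $c>0$, depending only on $L$, such that for all $\alpha,t>0$,*
$$\sup_b\Delta(t)\ge c\max\{t^{-L/(L-1)},\ \alpha^{4-2L}t^{-2}\}.$$

*Proof.* The first term dominates exactly when $t\ge\alpha^{2-2L}$. In that case take $b=0$. Then
$$\Delta(t)=\tfrac12\big(\alpha^{2-2L}+2(L-1)t\big)^{-L/(L-1)}\ge\tfrac12\big((2L-1)t\big)^{-L/(L-1)}.$$

Otherwise take $b=\alpha^L+\beta$ with $\beta=2^{1-L}\alpha^{2-L}/t$. While $x\le2\alpha$ we have $0\le x'\le\alpha/t$, so $x\le2\alpha$ on $[0,t]$. The residual $\rho=b-x^L$ satisfies $\rho'=-Lx^{2L-2}\rho$. Hence $\rho(t)\ge\beta\exp(-L4^{L-1})$. ∎

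### 3.2 The logarithm at depth two

For $L=2$, each fixed instance has $\Delta(t)=\mathcal O(t^{-2})$. This bound is not uniform in $b$, even locally.

**Proposition 3.2.** *Let $L=2$, $A=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $x_0=(1,1)$. As $T\to\infty$,*
$$\sup_{\|b\|\le1}\Delta(T)\ge(1-o(1))\frac{\log^2T}{32\,T^2}.$$

*Proof.* Take $b=\varepsilon(2,1)$ with $\varepsilon=\log T/(4T)$. The flow is $z_i'=-2z_ig_i$, where $g_1=z_1+2(z_2-\varepsilon)$ and $g_2=2g_1+z_2-\varepsilon$.

Whenever $z_1>2\varepsilon$ we have $z_1'\le-2(z_1-2\varepsilon)^2$. Hence $z_1(T)\le2\varepsilon+1/(2T)$. Also $(\log(z_2/z_1^2))'=2(\varepsilon-z_2)\le2\varepsilon$. It follows that
$$z_2(T)\le\sqrt T\,\frac{(1+\log T)^2}{4T^2}=o(\varepsilon).$$
The claim follows from $\Delta\ge\frac12(z_2-\varepsilon)^2$. ∎

## 4 CONCLUSION

The long-time rate of reparametrized gradient flow and GD for NNLS is determined by the depth and by the partition $(I,J,K)$. The worst case is $t^{-L/(L-1)}$, and the leading constants are explicit. Acceleration preserves the implicit bias, and it beats $t^{-2}$ exactly when the constraint does not change the optimal value.

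Some questions remain. Our uniform bounds concern the flow only, and we have not analyzed a discretization of (ACC). Also, $\sigma$ can be very small for large underdetermined systems, in which case the $1/t$ bound may be the better one at moderate times.

---

# Supplementary Materials

Appendix A discusses earlier work, and Appendix B collects common tools. Appendices C to F prove the four theorems in order. Unless stated otherwise, the constants $c,C>0$ may depend on the instance and the trajectory, and may change from line to line.

## A RELATED WORK — EXTENDED

### A.1 Reparametrization and mirror descent

The mirror structure of (GF) and the monotonicity of $D$ are taken from Chou, Maly and Rauhut (2023) and Chou et al. (2025). Malitsky and Posch (2025) treat consistent systems with Polyak-type steps. They prove an $\mathcal O(1/k)$ rate for entropic mirror descent and for a variant of Hadamard descent. They also prove linear convergence of the former to strictly positive solutions.

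Building on Ouyang et al. (2024), Ouyang (2025) obtains the Kurdyka–Łojasiewicz exponent $1/2$ for square-transformed problems of our type under strict complementarity, and $3/4$ without it. For $L=2$, the orders of the upper bounds in Theorem 2.2 follow from that work.

Azizian et al. (2022) assume local strong monotonicity and a start near the solution. For our potential, their results give $D=\mathcal O(k^{-1/(L-1)})$ and, for $L>2$, decay of order $k^{-L/(L-2)}$ in the coordinates $K$. They also compute exact rates in scalar examples. The exponents in Theorem 2.2 are thus anticipated there. Our contribution to this part is the removal of the assumptions, the matching lower bound on every instance, and the constants.

For $L=2$ and $b=0$, the dual of (GF) is gradient flow on an exponential loss, and $\gamma$ is the margin known from Soudry et al. (2018). Our splitting by $P$ parallels the decomposition of Ji and Telgarsky (2019). For the dual view of mirror flows, see Apidopoulos et al. (2023). Identity (C.1) is a primal form of the classical energy estimate for convex gradient flows. Berthier (2025) uses the time average of the trajectory to relate (GF) to the lasso path.

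### A.2 Acceleration

The system (ACC) is an instance of the accelerated mirror flow of Krichene et al. (2015). Sakabe (2026) describes a correspondence between such flows and Euclidean inertial systems, and derives $\mathcal O(t^{-2})$ bounds from it. Su et al. (2016) prove the rate $t^{-3}$ for Nesterov's equation on unconstrained quadratics, where the dynamics are linear.

Step 1 of Appendix E adapts a standard argument for vanishing friction, cf. Cabot et al. (2009). Our Lyapunov functions are modeled on those of Attouch et al. (2017) and Aujol et al. (2018). The rate theorems of these two papers require a minimizer, and our dual potential has none when $I^c\neq\emptyset$. Aujol et al. also point out that acceleration can be slower than gradient flow in the Euclidean setting.

## B PRELIMINARIES

For $z\ge0$ write $r=Az-b_+$, $\rho=\|r\|$ and $m=\langle\mu,z\rangle\ge0$. For every $w\in S_+$,

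$$\Delta=\tfrac12\rho^2+m,\qquad\nabla\ell(z)=A^\top r+\mu,\qquad\langle\nabla\ell(z),z-w\rangle=\rho^2+m\in[\Delta,2\Delta]. \tag{B.1}$$

Moreover $S_+=\{w\ge0:Aw=b_+\}$. By convexity, some element of $S_+$ has support $I$.

The $i$-th summand of $D(w,z)$ increases strictly as $z_i$ moves away from $w_i$. It tends to infinity as $z_i\to\infty$, uniformly for bounded $w_i$. If $w_i>0$, it also tends to infinity as $z_i\to0$. If $w_i=0$, it equals $x_i^2/2$. Writing $D_I$ for the sum over $I$, we therefore have

$$D(w,z)=D_I(w,z)+\tfrac12\|x_{I^c}\|^2\qquad(w\in S_+). \tag{B.2}$$

We will also use the three-point identity

$$D(w,\hat z)=D(w,z)+D(z,\hat z)+\langle\phi'(z)-\phi'(\hat z),w-z\rangle. \tag{B.3}$$

Part (i) of the next lemma is a standard explicit form of the bound of Hoffman (1952).

**Lemma B.1.** *(i) Every $z\ge0$ satisfies $\|z_{I^c}\|\le\operatorname{dist}(z,S_+)\le\rho/\sigma$.*

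*(ii) If $J\ne\emptyset$, then $\gamma>0$, and there is $Y=PY$ with $A_J^\top Y\ge\mathbf 1$.*

*Proof.* (i) The first inequality is clear. Let $w\in S_+$ be nearest to $z$ and put $d=w-z$. Let $\mathcal C$ be the cone of vectors $v$ with $\operatorname{supp}v\subset\operatorname{supp}d$ and $v\odot d\ge0$.

Suppose that $0\ne v\in\mathcal C\cap\ker A$. For small $\varepsilon>0$, the point $w-\varepsilon v$ lies entrywise between $w$ and $z$. It is then a solution closer to $z$, which is impossible. Hence the polyhedron $\{v\in\mathcal C:Av=Ad\}$ is bounded. Its vertices are supported on independent columns, so their norms are at most $\rho/\sigma$. The point $d$ is a convex combination of these vertices.

(ii) Suppose that $PA_Jv_J=0$ with $0\ne v_J\ge0$. Set $v_K=0$ and choose $v_I$ so that $Av=0$. If $w\in S_+$ has support $I$, then $w+\varepsilon v\in S_+$ for small $\varepsilon>0$. This contradicts the definition of $I$, so $\gamma>0$ by compactness. We have also shown that the origin lies outside the convex hull of the columns of $PA_J$. Strict separation gives $Y$. ∎

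Taking $z=0$ in (i) gives $\|z_+\|\le\|b_+\|/\sigma\le\|b\|/\sigma$. Hence $R$ is bounded on bounded sets of $b$.

Along (GF) we have $x_i'=-x_i^{L-1}[\nabla\ell(z)]_i$. Thus $x$ stays positive, $\Delta$ is non-increasing, and

$$\frac d{dt}\phi'(z)=-\nabla\ell(z),\qquad\frac d{dt}D(w,z)=-(\rho^2+m)\quad(w\in S_+). \tag{B.4}$$

In particular, $\|z(t)\|\le R$.

## C PROOF OF THEOREM 2.1

Let $y(t)=\int_0^tr\,ds$. By (B.4), $\phi'(z)=\phi'(z_0)-A^\top y-t\mu$. For $w\in S_+$, identity (B.3) gives
$$D(w,z_0)-D(z,z_0)=D(w,z)+\langle y,r\rangle+tm.$$
Together with (B.1) and (B.4), this yields

$$\frac d{dt}\Big[tD(w,z)+\tfrac12\|y\|^2\Big]=D(w,z_0)-D(z,z_0)-2t\Delta. \tag{C.1}$$

Fix $t$ and put $\bar z=\frac1t\int_0^tz\,ds$, so that $y(t)=t(A\bar z-b_+)$. We integrate (C.1) and use $D\ge0$, the monotonicity of $\Delta$, and Jensen's inequality for $D(\cdot,z_0)$. After division by $t$,
$$t\Delta(t)+\tfrac t2\|A\bar z-b_+\|^2\le D(w,z_0)-D(\bar z,z_0).$$

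Now let $w$ be the solution nearest to $\bar z$, and put $\delta_i=|w_i-\bar z_i|$. Lemma B.1 gives

$$t\Delta(t)\le\sum_{i=1}^NT_i,\qquad T_i:=\int_{\bar z_i}^{w_i}\big(\phi'(s)-\phi'(z_{0,i})\big)ds-\frac{\sigma^2t}2\delta_i^2. \tag{C.2}$$

**The case $L>2$.** The integrand equals $(x_{0,i}^{2-L}-s^{1-q})/(L-2)$. If $w_i\ge\bar z_i$, then
$$T_i\le\frac{\alpha^{2-L}\delta_i}{L-2}-\frac{\sigma^2t}2\delta_i^2\le\frac{\sigma^2t}2\,\alpha^{4-2L}\tau^{-2}.$$
If $w_i<\bar z_i$, then, since $s^{1-q}$ is decreasing,
$$T_i\le\int_0^{\delta_i}\frac{s^{1-q}}{L-2}\,ds-\frac{\sigma^2t}2\delta_i^2\le\frac{\sigma^2t}2(L-1)\tau^{-2/q}.$$
The last maximum is attained at $\delta_i=\tau^{-1/q}$. As $2/q=L/(L-1)$, part (i) follows.

**The case $L=2$.** The integrand equals $\frac12\log(s/z_{0,i})$. We have $\Lambda>0$ and $\|w\|\le\|\bar z\|+\|z_\infty-\bar z\|\le3R$. If $w_i\ge\bar z_i$, then
$$T_i\le\frac\Lambda2\delta_i-\frac{\sigma^2t}2\delta_i^2\le\frac{\Lambda^2}{8\sigma^2t}.$$
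If $w_i<\bar z_i$, put $u=2\sigma^2t\delta_i$. Using $u-u\log u\le1$ and $\log(2\sigma^2tz_{0,i})\le\Lambda$, we get
$$T_i\le\frac12\int_0^{\delta_i}\log\frac{z_{0,i}}s\,ds-\frac{\sigma^2t}2\delta_i^2=\frac{u\log(2\sigma^2tz_{0,i})+u-u\log u-u^2/2}{4\sigma^2t}\le\frac{2+\Lambda^2}{8\sigma^2t}.$$
Inserting these bounds into (C.2) proves part (ii). ∎

## D PROOF OF THEOREM 2.2

We prove the theorem for every piecewise continuous curve $z:[0,\infty)\to\mathbb R^N_{>0}$ with the following properties.

- **(P1)** $\Delta$ is non-increasing and integrable, and $z(t)\to z_\infty\in S_+$ with $\operatorname{supp}z_\infty=I$.
- **(P2)** Uniformly for $w$ in bounded subsets of $S_+$,
$$D(w,z(t))-D(w,z_\infty)=\int_t^\infty(\rho^2+m)\,ds+\mathcal O(\Delta(t)).$$
- **(P3)** For $i\notin K$, we have $h(x_i(t))=\int_0^t[A^\top r]_i\,ds+\mathcal O(1)$.
- **(P4)** For $i\in K$, we have $x_i(t)\sim((L-2)\mu_it)^{-1/(L-2)}$ if $L>2$, and $x_i$ decays exponentially if $L=2$.

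The flow (GF) has these properties. It converges to a point of $S_+$ by the theorem of Chou et al. (2025) quoted in Section 1. By (B.4), $\Delta$ is integrable and $D(w,z(t))$ is bounded for each $w\in S_+$. Choosing $w$ with support $I$ shows that $z_I$ stays away from zero, which gives (P1). Integrating (B.4) gives (P2) and (P3). Property (P4) follows from $\frac d{dt}h(x_i)\to\mu_i$.

All estimates below hold for $t\ge t_0$, with $t_0$ sufficiently large. Derivatives are taken almost everywhere.

We use the monotone density theorem: if $f$ is non-increasing and $\int_t^\infty f\sim ct^{-a}$ with $a,c>0$, then $f(t)\sim ac\,t^{-a-1}$. To see this, compare $f(t)$ with the means of $f$ over $[t/\lambda,t]$ and $[t,\lambda t]$, and let $\lambda\downarrow1$.

**Step 1: a tail identity.** Let $w(t)$ be the solution nearest to $z(t)$. Both points tend to $z_\infty$, whose entries in $I$ are positive. Lemma B.1 therefore gives $D_I(w(t),z(t))\le C\|w(t)-z(t)\|^2\le C\Delta(t)$.

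Subtract (P2) for $w(t)$ from (P2) for $z_\infty$, and use (B.2). This gives
$$D_I(z_\infty,z(t))=D_I(w(t),z(t))-D(w(t),z_\infty)+\mathcal O(\Delta(t))\le C\Delta(t).$$
Together with $\|z_{I^c}\|\le\rho/\sigma$, it proves $\|z(t)-z_\infty\|=\mathcal O(\sqrt{\Delta(t)})$.

Define
$$V(t)=4\int_t^\infty\Delta\,ds,\qquad\kappa(t)=\|x_K(t)\|^2+2\int_t^\infty m\,ds.$$
Since $4\Delta=2(\rho^2+m)+2m$, property (P2) for $z_\infty$ becomes

$$V=\|x_J\|^2+\kappa+\mathcal O(\Delta). \tag{D.1}$$

Monotonicity of $\Delta$ gives $\Delta(t)\le V(t/2)/(2t)$.

By (P4), $\kappa$ vanishes or decays exponentially if $K=\emptyset$ or $L=2$. Otherwise its two summands are asymptotically equal, and

$$\kappa(t)\sim2\sum_{i\in K}\big((L-2)\mu_it\big)^{-2/(L-2)}. \tag{D.2}$$

In every case $\kappa=\mathcal O(t^{-2\theta})$.

**Step 2: cases (b) and (c).** If $J=\emptyset$, then (D.1) gives $V\le\kappa-CV'$. Hence
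$$V(t)\le e^{-(t-t_0)/C}V(t_0)+C^{-1}\int_{t_0}^te^{-(t-s)/C}\kappa(s)\,ds.$$
In case (c), $V$ decays exponentially, and so does $\Delta$. In case (b) we get $V=\mathcal O(t^{-2/(L-2)})$, hence $\Delta=o(\kappa)$. Then $V\sim\kappa$ by (D.1), and the monotone density theorem gives (b).

**Step 3: the upper bound in case (a).** Let $J\ne\emptyset$. From $4\Delta\le4(\rho^2+m)$, (P2), Step 1 and Lemma B.1,
$$V\le2\|x_{I^c}\|^2+C\Delta\le C\Delta^{1/L}.$$
Thus $V'\le-cV^L$, which gives $V=\mathcal O(t^{-\theta})$ and $\Delta=\mathcal O(t^{-1-\theta})$. As $\theta\le1$, (D.1) now reads
$$V=\|x_J\|^2+\mathcal O(t^{-2\theta}).$$

Since $Pr=PA_Jz_J+PA_Kz_K$, we have $\gamma\|x_J\|^L\le\rho+C\|x_K\|^L$. The map $a\mapsto a^{2/L}$ is subadditive, so
$$\|x_J\|^2\le(\rho/\gamma)^{2/L}+Ct^{-2\theta}.$$

Choose $C_0>0$ so that $W:=V+C_0t^{-2\theta}\ge\|x_J\|^2$. Define
$$p=\sqrt{-W'/2}=\big(2\Delta+\theta C_0t^{-2\theta-1}\big)^{1/2},\qquad Q=pW^{-L/2},\qquad U=W^{1-L}.$$
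Then $p\ge\rho$. Also $t^{-2\theta}\le Ct^{-1/L}p^{2/L}$, because $2\theta-(2\theta+1)/L=1/L$. Consequently $W\le(p/\gamma)^{2/L}(1+Ct^{-1/L})$, and we obtain

$$Q\ge\gamma-Ct^{-1/L},\qquad U'=2(L-1)Q^2. \tag{D.3}$$

It follows that $\liminf U(t)/t\ge2(L-1)\gamma^2$. We enlarge $t_0$ so that $Q\ge\gamma/2$.

**Step 4: the lower bound in case (a).** Let $u$ attain the minimum defining $\gamma$. Set $v_J=u^{\odot L}$ and $v_K=0$, and choose $v_I$ so that $Av=PA_Jv_J$. Then $\|Av\|=\gamma$. The entries $h(x_i)$ with $i\in I$ are bounded, so (P3) gives
$$\sum_{j\in J}u_j^Lh(x_j(t))=\int_0^t\langle Av,r\rangle\,ds+\mathcal O(1)\le C+\gamma\int_{t_0}^tp\,ds.$$

For $u_j>0$, the functions $a\mapsto u_j^Lh(a)$ and $a\mapsto u_j^2h(a/u_j)$ have the same derivative, so they differ by a constant. The function $a\mapsto h(\sqrt a)$ is convex and decreasing. Jensen's inequality with weights $u_j^2$ therefore yields
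$$\sum_{j\in J}u_j^Lh(x_j)\ge h(\|x_J\|)-C\ge h(\sqrt W)-C.$$

Since $\frac d{dt}h(\sqrt W)=pQ$, the last two displays give $\int_{t_0}^tp(Q-\gamma)\,ds\le C$. By (D.3),

$$\int_{t_0}^tp\,(Q-\gamma)_+\,ds\le C+C\int_{t_0}^tp\,s^{-1/L}ds. \tag{D.4}$$

Next, the inequality $Q^2\le\gamma^2+2Q(Q-\gamma)_+$ gives

$$U(t)\le U(t_0)+2(L-1)\gamma^2t+4(L-1)\int_{t_0}^tW^{-L/2}\,p\,(Q-\gamma)_+\,ds. \tag{D.5}$$

We claim that the last integral is $o(U(t))$.

- If $L=2$, then $p=\mathcal O(1/t)$, so $p(Q-\gamma)_+$ is integrable by (D.4). The weight $W^{-1}=U$ increases to infinity. The claim follows by dominated convergence.
- If $L>2$, then $\int_{t_0}^tp\le\frac2\gamma\int_{t_0}^tpQ\le CW(t)^{1-L/2}$, and $W(t)^{1-L/2}\to\infty$. Hence the right side of (D.4) is $o(W(t)^{1-L/2})$. The claim follows from $W(s)^{-L/2}\le W(t)^{-L/2}$ for $s\le t$.

Combining (D.5) with Step 3, we find $U(t)\sim2(L-1)\gamma^2t$. Therefore
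$$V(t)\sim W(t)\sim\big(2(L-1)\gamma^2t\big)^{-\theta}.$$
The monotone density theorem gives $4\Delta(t)\sim2\gamma^2(2(L-1)\gamma^2t)^{-\theta-1}$, which is (a). ∎

## E PROOF OF THEOREM 2.4

Each $\xi_i'$ is a locally bounded multiple of $\xi_i$, so $\xi$ stays positive. We replace $(\xi(t),z(t))$ by $(\xi(\sqrt L\,t),z(\sqrt L\,t))$, which affects none of the claims. The system becomes
$$\frac d{dt}\phi'(\xi)=-\frac t2\nabla\ell(z),\qquad z(t)=\frac2{t^2}\int_0^ts\,\xi(s)\,ds.$$
With $y(t)=\int_0^t\frac s2r(s)\,ds$, it follows that

$$\phi'(\xi)=\phi'(z_0)-A^\top y-\tfrac{t^2}4\mu,\qquad y''+\tfrac1ty'=A\xi-b_+, \tag{E.1}$$

$$t^2\Delta(t)=2\|y'\|^2+2\int_0^ts\langle\mu,\xi\rangle\,ds. \tag{E.2}$$

Let $z_\infty$ be the limit of (GF), and put $E=\frac12\|y'\|^2+D(z_\infty,\xi)$. By (E.1),

$$E'=-\tfrac1t\|y'\|^2-\tfrac t2\langle\mu,\xi\rangle. \tag{E.3}$$

Since $E\ge0$, both terms on the right are integrable.

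**Step 1: convergence and part (i).** Fix $\varepsilon>0$. At some time $T$, the flow (GF) reaches a point $\hat z$ with $D(z_\infty,\hat z)\le\varepsilon$. By (B.4), $\phi'(\hat z)=\phi'(z_0)-A^\top\hat y-T\mu$ for some $\hat y$. Identity (B.3) gives
$$\varepsilon\ge D(z_\infty,\xi)+\langle y-\hat y,A\xi-b_+\rangle+\big(\tfrac{t^2}4-T\big)\langle\mu,\xi\rangle.$$
For $t^2\ge4T$, the function $n=\frac12\|y-\hat y\|^2$ therefore satisfies
$$(tn')'=t\|y'\|^2+t\langle y-\hat y,A\xi-b_+\rangle\le t\big(\tfrac32\|y'\|^2+\varepsilon-E\big).$$

Integrability of $\|y'\|^2/t$ implies $\int_0^ts\|y'\|^2ds=o(t^2)$. If $\lim E>\varepsilon$, then $n'\to-\infty$, which contradicts $n\ge0$. Hence $E\to0$.

Thus $\xi\to z_\infty$, and $z\to z_\infty$ by averaging. Moreover, (E.2) gives
$$t^2\Delta(t)\to2\int_0^\infty s\langle\mu,\xi\rangle\,ds<\infty.$$
This limit is positive if $\mu\ne0$, which proves (i).

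From now on $\mu=0$ and $t$ is large. Then $K=\emptyset$ and $\Delta\le4E/t^2$.

**Step 2: splitting the motion.** By (E.1), $A_I^\top y$ converges. Hence $y-Py$ converges to some $y_*\in\operatorname{range}A_I$. Put
$$y_1=y-Py-y_*,\quad y_2=Py,\quad f=A_J\xi_J,\quad G_1=D_I(z_\infty,\xi),\quad G_2=\tfrac12\sum_{j\in J}\xi_j^{2/L}.$$
With $f_1=A_I(\xi-z_\infty)_I$, equation (E.1) gives
$$y_1''+\tfrac1ty_1'=f_1+f-Pf,\qquad y_2''+\tfrac1ty_2'=Pf,$$
$$G_1'=-\langle f_1,y_1'\rangle,\qquad G_2'=-\langle f,y_1'+y_2'\rangle.$$

We also have $(\phi'(\xi)-\phi'(z_\infty))_I=-A_I^\top y_1$, and $A_I^\top$ is injective on $\operatorname{range}A_I$. Taylor expansion at the positive vector $(z_\infty)_I$ gives the first two of the following estimates. The third follows from $G_2\le E$.

$$\|y_1\|^2\le CG_1,\qquad\langle y_1,f_1\rangle=-2G_1+\mathcal O(G_1^{3/2}),\qquad\|f\|\le CE^{L/2}. \tag{E.4}$$

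**Step 3: the oscillating part.** Let
$$F_1=\tfrac12\|y_1'\|^2+G_1+\tfrac1{2t}\langle y_1,y_1'\rangle.$$
By (E.4), $F_1=(1+\mathcal O(1/t))(\frac12\|y_1'\|^2+G_1)$. Differentiation gives
$$F_1'=-\tfrac1{2t}\|y_1'\|^2+\langle f,y_1'\rangle+\tfrac1{2t}\langle y_1,f_1+f\rangle-\tfrac1{t^2}\langle y_1,y_1'\rangle.$$
Using (E.4) again, we obtain

$$F_1'=-\frac{F_1}t+\langle f,y_1'\rangle+\mathcal O\Big(\frac{E^{3/2}}t+\frac E{t^2}\Big). \tag{E.5}$$

**Step 4: the drifting part.** Suppose that $J\ne\emptyset$, and take $Y$ from Lemma B.1. Since $y_1$ is bounded, (E.1) gives $[A^\top y_2]_j\le C_1-\phi'(\xi_j)$ for all $j\in J$ and some $C_1\ge0$. Define
$$\lambda(t)=C_1+h(t^{-\theta}),\qquad e=\frac{y_2-\lambda Y}{4t},\qquad F_2=\tfrac12\|y_2'+e\|^2+\tfrac12\|e\|^2+G_2.$$
Here $\lambda\ge0$ and $\lambda'=\theta t^{-\theta}$.

For all $a,s>0$,
$$s\big(\phi'(a)-\phi'(s)\big)+3s^{2/L}\le Ca^{2/L}.$$
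Indeed, by homogeneity it suffices to take $a=1$. The left side then tends to $0$ as $s\to0$ and to $-\infty$ as $s\to\infty$. We apply this inequality with $a=t^{-L\theta}$, for which $\lambda=C_1-\phi'(a)$. Since $A_J^\top Y\ge\mathbf 1$,
$$4t\langle e,f\rangle\le\sum_{j\in J}\xi_j\big(\phi'(a)-\phi'(\xi_j)\big)\le-6G_2+Ct^{-2\theta}.$$

Using $e'=(y_2'-\lambda'Y)/(4t)-e/t$ and $Pe=e$, we compute
$$F_2'=-\frac1t\Big(\tfrac34\|y_2'\|^2+\tfrac32\langle y_2',e\rangle+2\|e\|^2\Big)+\langle e,f\rangle-\frac{\lambda'}{4t}\langle y_2'+2e,Y\rangle-\langle f,y_1'\rangle.$$
The bracket is at least $\frac32(F_2-G_2)$. The term containing $\lambda'$ is at most $Ct^{-1-\theta}\sqrt{F_2}\le F_2/(4t)+Ct^{-1-2\theta}$. Therefore

$$F_2'\le-\frac{5F_2}{4t}-\langle f,y_1'\rangle+Ct^{-1-2\theta}. \tag{E.6}$$

**Step 5: part (ii) for $J\neq\emptyset$.** The sum $F=F_1+F_2$ satisfies $E\le CF$. Adding (E.5) and (E.6) gives

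$$F'\le-\big(1-C\sqrt E-C/t\big)\frac Ft+Ct^{-1-2\theta}. \tag{E.7}$$

Since $E\to0$, the bracket eventually exceeds $\frac12$. Thus $F=\mathcal O(t^{-\delta})$ for some $\delta>0$, and $\sqrt E/t$ is integrable. Grönwall's inequality applied to $tF$ now gives
$$tF(t)\le C+C\int_1^ts^{-2\theta}ds.$$
Hence $E=\mathcal O(1/t)$ for $L=2$, and $E=\mathcal O(t^{-2\theta})$ for $L>3$.

For $L=3$ we have $2\theta=1$, and we obtain $E=\mathcal O(t^{-1}\log t)$. To remove the logarithm, put $\beta=\langle f,y_1\rangle$. By (E.4), $\beta=\mathcal O(E^2)$. For $j\in J$ we have $\xi_j'=-L\xi_j^q[A^\top y']_j$ and $\xi_j^q\le CE^2$. Thus $\|f'\|\le CE^{5/2}$ and
$$\langle f,y_1'\rangle=\beta'+\mathcal O(E^3).$$
Now (E.5) and (E.6) become
$$(F_1-\beta)'=-\frac{F_1-\beta}t+\mathcal O(t^{-9/4}),\qquad(F_2+\beta)'\le-\frac{5(F_2+\beta)}{4t}+Ct^{-2}.$$
Multiply by $t$ and $t^{5/4}$ respectively, and integrate. Both $F_1-\beta$ and $F_2+\beta$ are then at most $C/t$, so $E=\mathcal O(1/t)$.

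Since $\Delta\le4E/t^2$ and $2+2\theta=2L/(L-1)$, this proves (ii) for $J\ne\emptyset$.

**Step 6: the case $J=\emptyset$.** Here $f=0$ and $y_2=0$, so $F_1\sim E$. Inequality (E.7) holds for $F=F_1$ without its last term. The argument above gives $E=\mathcal O(1/t)$ and $\Delta=\mathcal O(t^{-3})$ for every $L$. This completes (ii).

If $z_0\notin S_+$, then $E(0)>0$, and $E$ stays positive because $E'\ge-2E/t$. By (E.5), $(\log(tF_1))'=\mathcal O(t^{-3/2})$. Hence $tE$ has a positive limit. On the other hand, (E.2) and (E.3) give $E(t)=\frac12\int_t^\infty s\Delta(s)\,ds$. This rules out $\Delta=o(t^{-3})$.

**Step 7: the lower bound for $J\ne\emptyset$ and $L\ge3$.** By Step 5, $\|y'\|=\mathcal O(t^{-\theta})$. So $\|y\|=\mathcal O(t^{1-\theta})$, where $1-\theta=(L-2)\theta$. For $j\in J$, (E.1) gives $h(\xi_j^{1/L})\le Ct^{(L-2)\theta}$, and therefore $\xi_j\ge ct^{-L\theta}$. Averaging gives $z_j\ge ct^{-L\theta}$. By Lemma B.1,
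$$\Delta\ge\tfrac12\sigma^2z_j^2\ge ct^{-2L/(L-1)}.$$
This completes (iii). ∎

## F DISCRETE ANALYSIS: PROOF OF THEOREM 2.6

Set $z(t)=z_k$ for $t\in[t_k,t_{k+1})$. By Appendix D, it suffices to verify (P1)–(P4).

Let $\Omega=\{z>0:D(z_+,z)\le D(z_+,z_0)\}$. Its closure contains $z_+$. On this closure, $\|z\|\le R$ and $\|\nabla\ell(z)\|\le\Gamma:=\|A\|^2R+\|A^\top b\|$. In particular, $\|\mu\|\le\Gamma$. With $B=R^{q-1}\Gamma$, the step size condition reads $\eta_kB\le c_L$.

**Step 1: one iteration.** Suppose that $z=z_k\in\Omega$, and write $z^+=z_{k+1}$, $\eta=\eta_k$ and $g=\nabla\ell(z)$. Both schemes have the form
$$z_i^+=z_i\,\chi(s_i),\qquad s_i=\eta z_i^{q-1}g_i,$$
where $\chi(s)=(1-s)^L$ or $\chi(s)=1-Ls$.

Take $c_L\le1/(4L^2)$, so that $|s_i|\le1/(2L)$. On this range, $\chi\in[\frac12,2]$ and $\chi'\in[-2L,-L/2]$. Also $\chi(0)=1$ and $\chi'(0)=-L$. In particular, the new iterate is positive. With implied constants depending only on $L$,

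$$h(x_i^+)-h(x_i)=-\frac{z_i^{1-q}}L\int_1^{\chi(s_i)}u^{-q}du=\eta g_i\big(1+\mathcal O(|s_i|)\big), \tag{F.1}$$

$$\tfrac12\big((x_i^+)^2-x_i^2\big)=\frac{z_i^{2-q}}L\int_1^{\chi(s_i)}u^{1-q}du=-\eta z_ig_i\big(1+\mathcal O(|s_i|)\big).$$

Up to a function of $w$ alone, $D(w,z)$ equals $\frac12\|x\|^2+\sum_iw_ih(x_i)$. Hence, for $w\in S_+$,

$$D(w,z^+)-D(w,z)=-\eta(\rho^2+m)+\mathcal O\Big(\eta^2\sum_i(z_i+w_i)z_i^{q-1}g_i^2\Big). \tag{F.2}$$

From $g_i^2\le2\mu_i^2+2[A^\top r]_i^2$ and $w\odot\mu=0$, we get

$$\sum_i(z_i+w_i)z_i^{q-1}g_i^2\le2\big(1+\|w\|/R\big)B\,(\rho^2+m). \tag{F.3}$$

Finally, expanding the quadratic $\ell$ gives

$$\ell(z^+)-\ell(z)\le-\tfrac L2\eta\sum_iz_i^qg_i^2+2L^2\|A\|^2\eta^2\sum_iz_i^{2q}g_i^2\le-\tfrac\eta2\sum_iz_i^qg_i^2. \tag{F.4}$$

**Step 2: boundedness.** Apply (F.2) and (F.3) with $w=z_+$. If $c_L$ is small enough in terms of $L$, then
$$D(z_+,z^+)\le D(z_+,z)-\tfrac\eta2(\rho^2+m).$$
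By induction, all iterates lie in $\Omega$, and $\sum_k\eta_k(\rho_k^2+m_k)<\infty$. Together with (F.4), this shows that $\Delta$ is non-increasing and integrable. In particular, it tends to zero.

By (F.2) and (F.3), $D(w,z_k)$ is then bounded for every $w\in S_+$. Choosing $w$ with support $I$ shows that $(z_k)_I$ is bounded away from zero.

**Step 3: properties (P1) and (P2).** For $w$ in a bounded subset of $S_+$, Step 2 gives $w\le Cz_k$ for all $k$. By (F.4), the error in (F.2) is therefore at most $C(\Delta_k-\Delta_{k+1})$ in absolute value. Summation yields, for $j\ge k$,

$$D(w,z_k)-D(w,z_j)=\int_{t_k}^{t_j}(\rho^2+m)\,ds+\mathcal O(\Delta_k). \tag{F.5}$$

Let $z_\infty$ be a cluster point of the iterates. It lies in $S_+$ and has support $I$. By (F.5),
$$\sup_{j\ge k}D(z_\infty,z_j)\le D(z_\infty,z_k)+C\Delta_k.$$
The right side tends to zero along a subsequence, so $z_k\to z_\infty$. This proves (P1).

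Letting $j\to\infty$ in (F.5) gives (P2) at $t=t_k$. For $t\in[t_k,t_{k+1})$, the integral changes by at most $2\eta_k\Delta_k$. Hence (P2) holds for all $t$.

**Step 4: properties (P3) and (P4).** For $i\notin K$ we have $g_i=[A^\top r]_i$. The error in (F.1) is then $\mathcal O(\eta_k\rho_k^2)$, which is summable. This proves (P3).

For $i\in K$ we have $g_i\to\mu_i>0$ and $z_i\to0$. If $L>2$, then $s_i\to0$, and (F.1) gives $h(x_{k,i})\sim\mu_it_k$. If $L=2$, then eventually $\chi(s_i)\le1-s_i\le e^{-\eta_k\mu_i/2}$. In both cases (P4) follows. ∎
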